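# Wide Students Converge to the Posterior Mean Teacher: Weak-to-Strong Generalization with Feature Learning under Bregman Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-to-strong generalization (W2SG) occurs when a student trained on a weaker model's labels ends up better than that model. Xu et al. (2026) showed that it is guaranteed once the student matches its *posterior mean teacher*. They verified this condition for one linear model under squared loss, conjectured that it extends to asymmetric Bregman divergences, and left non-convex models open. We prove the condition for nonlinear networks whose hidden units are trained. The teacher may be produced by any algorithm, on any task, provided that its Rényi divergence from initialization is small compared with the number of pseudo-labels, which is in turn small compared with its width. The student is a much wider network at Langevin equilibrium, trained with cross-entropy, reverse KL, or any other Bregman loss with a smooth dual. We show that the teacher's logit equals the student's logit plus a conditionally Gaussian error of explicit variance, up to a vanishing remainder. Hence the student converges to the dual posterior mean teacher, and its gain obeys an asymptotically exact formula for every ground truth. The divergence condition is necessary up to logarithmic factors. In a concrete example the student removes all of the teacher's error, while frozen-feature students do worse than the teacher. The same example shows that the conjecture fails for the ordinary, non-dual posterior mean.

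## 1 Introduction

A model fine-tuned on the predictions of a weaker supervisor often surpasses that supervisor (Burns et al., 2023). Misfit-based theory explains this through inequalities of the form

$$\text{Gain}\ \ge\ \text{Misfit}-\epsilon,$$

where the gain is the teacher's risk minus the student's, and the misfit is their disagreement. Xu et al. (2026) removed the convexity and realizability assumptions of earlier work and identified the residual $\epsilon$. It is controlled by the distance from the student $f_{W'}$ to its posterior mean teacher, the conditional mean of the teacher $f_W$ given the student.

This leaves a basic question: why should training bring the student there? The posterior mean depends on the law of the teacher, and so on the task and on how the teacher was trained. The student knows neither. It sees finitely many outputs of a single teacher.

Xu et al. give an answer for ridge regression with a linear, isotropic Gaussian teacher. That answer has three restrictions. The loss is symmetric, and they conjecture that this is unnecessary. The student's features are frozen, and they name non-convex models as an open direction. Finally, the mean of their teacher tends to the zero function, so in the limit the teacher carries no information about a task.

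In this work we study a network model with none of these restrictions. The teacher has width $d_w$, and its law has Rényi divergence $R$ from its initialization. A much wider student is trained on $n$ pseudo-labels. If $R\ll n\ll d_w$, up to logarithmic factors, we prove that the logits at a test input satisfy

$$f_W^*(X)=f_{W'}^*(X)+\sqrt{v(X)}\,Z+o(1).\tag{$\star$}$$

Here $Z$ is a standard Gaussian vector, independent of the student and of everything the student saw. The variance $v$ depends only on the architecture at initialization and on the unlabeled inputs.

Although $v$ is a kernel quantity, $(\star)$ is not a statement about kernel regression. The teacher can learn features that no fixed kernel recovers from polynomially many examples, and the student must then learn them too.

**Takeaways.**

- **Width leads to the posterior mean teacher.** One student, with no knowledge of the teacher's law, converges to the dual posterior mean of every teacher within the budget. No student can do so once $R$ is of order $n$.
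- **The gain has an exact form.** For every ground truth, gain and misfit are both asymptotic to $\mathbb E[\phi^*(s+\sqrt vZ)-\phi^*(s)]$, where $s$ is the student's limiting logit and $\phi^*$ is the dual generator of the loss.
- **The two posterior means behave differently.** Under cross-entropy the student reaches the dual posterior mean, but in general not the ordinary one.

## 2 Related Work

Charikar et al. (2024) and Mulgund and Pabbaraju (2025) derive misfit inequalities by projecting onto a convex class that contains the ground truth. Sharper descriptions exist for linear and random feature students (Dong et al., 2025; Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026). Feature learning has been analyzed for structured tasks by Oh et al. (2025), Moniri and Hassani (2025), Awano and Suzuki (2026), and Yao et al. (2026). These four works control gradient dynamics, which we do not. Our result instead applies to every ground truth, allows general teacher algorithms, and determines the gain.

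For teachers drawn from the prior, optimal prediction is closely tied to kernel regression (Neal, 1996; Cui et al., 2023; Camilli et al., 2023). This corresponds to $R=0$ here. It does not transfer to trained teachers, for which kernel regression can fail completely (Section 6).

Our limiting student is a known object. It is the entropy-regularized mean-field network (Mei et al., 2018), also described as an adaptive kernel predictor (Yang et al., 2023; Lauditi et al., 2025). Vaintrob and Hänni (2026) study what such networks can learn. The link between entropy minimization and conditioning is classical (Csiszár, 1984; Gamboa and Gassiat, 1997). So is the idea that a bounded divergence from the prior has little effect on Bayesian prediction (Clarke and Barron, 1990). The new point is that this network computes the posterior mean of a *trained finite* teacher, with an error below the size of that teacher's fluctuations, while the number of constraints grows.

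Our proof follows Xu et al. in comparing the misfit with a conditional variance. It also uses the method of mixtures (Robbins, 1970) and Talagrand's transport inequality.

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|U\|_2^2=\mathbb E|U|^2$. For a symmetric matrix $A$, the matrices $A_+$, $\min(A,I)$ and $\max(A,I)$ are defined through its eigenvalues.

**Background on Bregman Divergence.** Let $\phi^*:\mathbb R^k\to\mathbb R$ be strictly convex with $L$-Lipschitz gradient, and let $\phi$ be its conjugate. A model with logit $f^*$ predicts $f=\nabla\phi^*(f^*)$. Its loss against a target $g$ is

$$D_\phi(g,f)=\phi(g)+\phi^*(f^*)-\langle g,f^*\rangle .$$

For two models, $D_\phi(f_1,f_2)=D_{\phi^*}(f_2^*,f_1^*)$. The choice $\phi^*(y)=|y|^2/2$ gives squared loss. The choice $\phi^*(y)=\log(1+\sum_ie^{y_i})$ gives KL divergence on $k+1$ classes, which is cross-entropy up to the entropy of the target.

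**W2SG Problem Setup.** A unit $(a,\theta)\in\mathbb R^k\times\Theta$ computes $a\,\sigma(x;\theta)$, where $\Theta$ is a Polish space and $\sigma$ is measurable with $|\sigma|\le1$. Thus $\sigma$ may be one neuron or a deep subnetwork. Units are initialized from $\mu_0=\mathcal N(0,I_k)\otimes\nu_0$, for an arbitrary law $\nu_0$. The teacher and student logits are

$$f_w^*(x)=\frac1{\sqrt{d_w}}\sum_{i=1}^{d_w}a_i\sigma(x;\theta_i),\qquad f_{w'}^*(x)=\frac{\sqrt m}{d_s}\sum_{i=1}^{d_s}a_i'\sigma(x;\theta_i').$$

The student's output scale $m$ is any positive number with $m\le d_w$.

The trained teacher $W$ has law $P_W$. With $P_0=\mu_0^{\otimes d_w}$, its **budget** is the order-two Rényi divergence

$$R=\log\mathbb E_{P_0}\big[(dP_W/dP_0)^2\big].$$

The student receives $S'=\{(X_j,f_W(X_j))\}_{j\le n}$ and draws its parameters $W'$ from

$$Q(dw')\propto e^{-\beta d_s\widehat L(w')}\,\mu_0^{\otimes d_s}(dw').\tag{1}$$

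Here $\widehat L$ is either the forward loss $\sum_jD_\phi(f_W(X_j),f_{w'}(X_j))$ or the reverse loss, with the arguments exchanged. For smooth units, (1) is the stationary law of Langevin training of all parameters. The **wide limit** means $\beta\to\infty$ and $d_s/\beta\to\infty$, with everything else fixed. Unlabeled limits refer to it.

Let $K(x,x')=\mathbb E_{\nu_0}[\sigma(x;\theta)\sigma(x';\theta)]$.

**Assumption 3.1.** The inputs $X_1,\dots,X_{2n}$ are exchangeable and independent of $W$. Their Gram matrix under $K$ is at least $\lambda I$ almost surely, for some $\lambda>0$.

The test input is $X=X_{n+1}$. The later inputs appear only in proofs. Define

$$v(x)=\min_{\alpha\in\mathbb R^n}\mathbb E_{\nu_0}\Big(\sigma(x;\theta)-\sum_{j\le n}\alpha_j\sigma(X_j;\theta)\Big)^2 .$$

This is the Gaussian process posterior variance of the kernel $K$, and $\lambda\le v(X)\le1$.

*Remark 3.1 (Inputs).* For i.i.d. inputs, Assumption 3.1 amounts to conditioning on a well-conditioned Gram matrix. For instance, take inputs uniform on the unit sphere of $\mathbb R^d$, $\sigma=\tanh\langle\theta,x\rangle$, standard Gaussian $\theta$, and $n\le d^p$. Then $K=\sum_qc_q^2\langle x,x'\rangle^q$ with infinitely many $c_q\ne0$. Applying Gershgorin's theorem to one such term with $q>2p$ gives $\lambda=c_q^2/2$ with probability $1-o(1)$.

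*Remark 3.2 (Budgets).* A Bayesian teacher trained with cross-entropy on $n_0$ true labels has $dP_W/dP_0\le e^{O(n_0)}$ by Jensen's inequality, so $R=O(n_0)$. Equilibrium is not required of the teacher. Suppose $P_0$ is standard Gaussian, $w_0\sim P_0$, and the teacher runs noisy SGD,
$$w_{t+1}=\sqrt{1-\tau^2}\,w_t-b_t+\tau\xi_t,$$
with standard Gaussian $\xi_t$ and updates clipped to $|b_t|\le B_t$. Then $R\le\sum_tB_t^2/\tau^2$ by Rényi composition (Mironov, 2017).

**Previous Posterior-Mean Result.** For a ground truth $g$, set

$$\mathrm{Gain}=\mathbb E\big[D_\phi(g(X),f_W(X))-D_\phi(g(X),f_{W'}(X))\big],\qquad \mathrm{Misfit}=\mathbb E\,D_\phi(f_{W'}(X),f_W(X)).$$

**Theorem 3.1** (Xu et al., 2026, Theorem 4.1). *We have $\mathrm{Gain}\ge\mathrm{Misfit}-\epsilon_1$, where*

$$\epsilon_1=\|g(X)-f_{W'}(X)\|_2\;\big\|f_{W'}^*(X)-\mathbb E[f_W^*(X)\mid W',X]\big\|_2 .$$

The model with logit $\mathbb E[f_W^*(X)\mid W',X]$ is the *dual* posterior mean teacher. Their companion inequality for the reverse risk uses the *ordinary* posterior mean $\mathbb E[f_W(X)\mid W',X]$.

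## 4 Convergence to the Posterior Mean Teacher

We first identify the wide student. Let $\hat\mu$ minimize $\mathrm{KL}(\mu\|\mu_0)$ subject to $\sqrt m\,\mathbb E_\mu[a\sigma(X_j;\theta)]=f_W^*(X_j)$ for $j\le n$. Put

$$s(x)=\sqrt m\,\mathbb E_{\hat\mu}[a\,\sigma(x;\theta)].$$

Our error parameter is

$$\delta=\Big(\frac Rn+\frac nm\Big)\log^2(2n).$$

Throughout, $C$ and $\delta_0>0$ depend only on $k$ and $\lambda$.

**Proposition 4.1.** *Under Assumption 3.1, if $\delta\le\delta_0$, then $\|f_{W'}^*(X)-s(X)\|_2\to0$ in the wide limit. This holds for every $\phi$ as above and for both directions of the training loss.*

The main result describes the teacher given this student.

**Theorem 4.2.** *Under Assumption 3.1, suppose $\delta\le\delta_0$. On an extension of the probability space there is $Z\sim\mathcal N(0,I_k)$, independent of $(S',X,W')$, such that*

$$\limsup\ \mathbb E\big|f_W^*(X)-f_{W'}^*(X)-\sqrt{v(X)}\,Z\big|^2\le C\delta^{1/4}.\tag{2}$$

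*In particular,*

$$\limsup\ \mathbb E\big|f_{W'}^*(X)-\mathbb E[f_W^*(X)\mid W',X]\big|^2\le C\delta^{1/4}.\tag{3}$$

*The bound (3) also holds when the conditioning includes $S'$.*

The last sentence says that the student predicts the teacher almost as well as a Bayesian who knows $P_W$. The input dimension and the complexity of $\sigma$ enter only through $\lambda$ and $R$.

*Remark 4.1 (Proof idea).* Consider the cost $F=m\,\mathrm{KL}(\hat\mu\|\mu_0)$ of fitting the pseudo-labels. For every teacher within the budget, we show that $\mathbb EF\le nk/2+o(n)$. The Gaussian part of the teacher's output weights already accounts for this entire cost. Strong concavity then forces the student's Lagrange multipliers to be nearly Gaussian. A leave-one-out inequality turns this into a squared logit misfit of at most $k\,\mathbb Ev+o(1)$. On the other hand, that much variance remains even for an observer who knows the teacher's hidden units. The two bounds meet, which gives (2).

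The condition on the budget cannot be improved beyond logarithmic factors.

**Proposition 4.3.** *For every $n$ and $d_w\ge8n$ there is an architecture and input law with $k=\lambda=1$ with the following property. For any algorithm that maps $S'$ to a student, some teacher with $R\le4n$ satisfies*
$$\mathbb E\big|f_{W'}^*(X)-\mathbb E[f_W^*(X)\mid W',X]\big|^2\ge1 .$$

## 5 Asymmetric Bregman: The Exact Gain

Define

$$\mathcal G=\mathbb E\big[\phi^*\big(s(X)+\sqrt{v(X)}\,Z\big)-\phi^*(s(X))\big].$$

**Corollary 5.1.** *In the setting of Theorem 4.2, let $g$ be any ground truth with $\phi(g(X))$ integrable and $\zeta=\|g(X)-f_W(X)\|_2<\infty$. Then*

$$\limsup\big(|\mathrm{Gain}-\mathcal G|+|\mathrm{Misfit}-\mathcal G|+\epsilon_1\big)\le C(L+\zeta)\,\delta^{1/8}.$$

*If $\|f_W^*(X)\|_2\le M$, then $\mathcal G$ is at least a positive constant depending only on $\phi,k,\lambda,M$. For squared loss, $\mathcal G=\frac k2\mathbb Ev(X)$.*

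Under cross-entropy, $L\le1$ and $\zeta\le\sqrt2$. So for small $\delta$ and teacher logits bounded in $L^2$, the student gains a constant amount for every ground truth. Under squared loss the limiting gain is also the same for all teachers within the budget, and it can be computed before either model is trained.

## 6 The Role of Feature Learning

The next example has an informative teacher whose knowledge lies beyond the reach of kernel methods.

**Example 1 (Cosine network).** Let $k=1$, and use the logistic link $\mathrm{sig}(y)=1/(1+e^{-y})$. Draw inputs without replacement from $\{0,1\}^d\setminus\{0\}$. Let $\sigma(x;\theta)=\cos(\pi\langle\theta,x\rangle)$, with $\nu_0$ uniform on the torus $(\mathbb R/2\mathbb Z)^d$. For $p\in\{0,1\}^d$, the true logit is $\chi_p(x)=(-1)^{\langle p,x\rangle}$. Set $d_w=m=d^5$ and $n=d^4$. The teacher is the Gibbs learner

$$P_W(dw)\propto e^{-d^{7/2}\mathcal L(w)}P_0(dw),\qquad\mathcal L(w)=\mathbb E_X\big(f_w^*(X)-\chi_p(X)\big)^2 .$$

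**Corollary 6.1.** *In Example 1, take the wide limit and then let $d\to\infty$.*

1. *The teacher's mean squared logit error tends to $1/2$, and the student's tends to $0$.*
2. *Consider any other student whose logit lies in a function space of dimension at most $2^{d/2}$, chosen from the unlabeled training inputs and independent randomness. Its error, averaged over $p$, is at least $1-o(1)$.*
3. *For the student (1), $\liminf\mathbb E\big|f_{W'}(X)-\mathbb E[f_W(X)\mid W',X]\big|>0$.*

Part 2 covers kernel methods and last-layer training of polynomial-width networks. Part 3 shows that the conjecture of Xu et al. depends on which mean is meant. Enlarging the student drives it to the dual posterior mean by (3), but not to the ordinary one.

## 7 Conclusion and Limitations

A wide feature-learning student converges to its dual posterior mean teacher under Bregman losses with a smooth dual. This gives an asymptotically exact W2SG gain without convexity or realizability.

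The result has several limits:

- It concerns the student's equilibrium. We give no mixing time, and in Example 1 we expect mixing to be exponentially slow.
- We give no rate in $d_s$, and we do not claim that the exponent $1/4$ or the condition $n\ll d_w$ is optimal.
- The two models share their initialization law, and the pseudo-labels are soft.
- Reverse KL is covered, but reverse cross-entropy is not, since it is not minimized at the teacher's prediction.
- The gain comes from removing variance. A posterior mean student keeps the teacher's bias.

## References

- Awano, Suzuki (2026). The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908.
- Burns et al. (2023). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390.
- Camilli, Tieplova, Barbier (2023). Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635.
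- Charikar, Pabbaraju, Shiragur (2024). Quantifying the gain in weak-to-strong generalization. NeurIPS.
- Clarke, Barron (1990). Information-theoretic asymptotics of Bayes methods. IEEE Trans. Inf. Theory.
- Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab.
- Cui, Krzakala, Zdeborová (2023). Bayes-optimal learning of deep random networks of extensive-width. ICML.
- Dong et al. (2025). Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. ICML.
- Gamboa, Gassiat (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. Ann. Statist.
- Lauditi, Bordelon, Pehlevan (2025). Adaptive kernel predictors from feature-learning infinite limits of neural networks. ICML.
- McDiarmid (1989). On the method of bounded differences. Surveys in Combinatorics.
- Medvedev et al. (2025). Weak-to-strong generalization even in random feature networks, provably. ICML.
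- Mei, Montanari, Nguyen (2018). A mean field view of the landscape of two-layer neural networks. PNAS.
- Mironov (2017). Rényi differential privacy. CSF.
- Moniri, Hassani (2025). On the mechanisms of weak-to-strong generalization: A theoretical perspective. NeurIPS.
- Mulgund, Pabbaraju (2025). Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105.
- Neal (1996). Bayesian Learning for Neural Networks. Springer.
- Oh et al. (2025). From linear to nonlinear: Provable weak-to-strong generalization through feature learning. NeurIPS.
- Oliveira, Paquette (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- Robbins (1970). Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. Geom. Funct. Anal.
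- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Vaintrob, Hänni (2026). Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
- Wu, Chen, Misiakiewicz, Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- Xu, Yao, Wang, Liu (2026). Weak-to-strong generalization via Bregman bias–variance decomposition. ICML; arXiv:2505.24313.
- Yang et al. (2023). A theory of representation learning gives a deep generalisation of kernel methods. ICML.
- Yao et al. (2026). On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710.

---

# Appendix

## A Standard Inequalities

We use four published facts.

- **(DV)** The Donsker–Varadhan inequality: $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$, with equality for $dP\propto e^hdQ$.
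- **(T)** (Talagrand, 1996.) A law $P$ on a Euclidean space can be coupled with the standard Gaussian $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(P\|\gamma)$. We apply this to conditional laws, choosing optimal couplings measurably.
- **(M)** (McDiarmid, 1989.) If $h$ is a function of $d$ independent variables, each of which changes it by at most $b$, then $\log\mathbb Ee^{t(h-\mathbb Eh)}\le t^2db^2/8$.
- **(Tr)** (Tropp, 2012, Theorem 4.1.) For symmetric $D\times D$ matrices with $\sum_jA_j^2\preceq VI$ and independent uniform signs $\varepsilon_j$, we have $\mathbb P(\lambda_{\max}(\sum_j\varepsilon_jA_j)\ge t)\le De^{-t^2/2V}$.

## B Omitted Proofs in Section 4

Write $\mathbf X=(X_1,\dots,X_{2n})$, $y_j=f_W^*(X_j)$ and $\bar v=\mathbb Ev(X)$. Let $\boldsymbol\theta$ be the teacher's hidden parameters and $\mathbf a\in\mathbb R^{d_w\times k}$ its output weights.

We take $\delta_0$ small, and use $R\le C\delta n$ and $n/m\le C\delta$ freely. By Jensen's inequality, $\mathrm{KL}(P_W\|P_0)\le R$. By the chain rule, $R(\boldsymbol\theta):=\mathrm{KL}(P_{\mathbf a|\boldsymbol\theta}\|\mathcal N(0,I))$ then has mean at most $R$.

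### B.1 The Limiting Student

Fix $N\le2n$ labeled inputs. Let $K$ be their Gram matrix, with Cholesky factorization $K=HH^\top$. Let $Y\in\mathbb R^{N\times k}$ have rows $y_j$. Set

$$\Phi(\theta)=(\sigma(X_j;\theta))_{j\le N},\qquad\varphi=H^{-1}\Phi,\qquad\tilde Y=H^{-1}Y .$$

Then $\mathbb E_{\nu_0}\varphi\varphi^\top=I$ and $|\varphi|^2\le N/\lambda$. For $z\in\mathbb R^{N\times k}$ define

$$\Psi(z)=m\log\mathbb E_{\nu_0}e^{|z^\top\varphi|^2/2m},\qquad F=\max_z\big\{\langle z,\tilde Y\rangle-\Psi(z)\big\}.$$

The function $\Psi$ is smooth and convex, and $\Psi(z)\ge|z|^2/2$ by Jensen's inequality. So a maximizer $\hat z$ exists. Put

$$\hat\Psi=\Psi(\hat z),\qquad\hat c=H^{-\top}\hat z,\qquad u(\theta)=\frac{\hat c^\top\Phi(\theta)}{\sqrt m},\qquad\frac{d\hat\mu}{d\mu_0}=e^{\langle a,u(\theta)\rangle-\hat\Psi/m}.$$

Under $\hat\mu$, the law of $\theta$ is $\hat\nu=e^{|u|^2/2-\hat\Psi/m}\nu_0$, and $a\mid\theta\sim\mathcal N(u(\theta),I_k)$. Let $s(x)=\sqrt m\,\mathbb E_{\hat\mu}[a\sigma(x;\theta)]$. The optimality condition $\tilde Y=\mathbb E_{\hat\nu}[\varphi\varphi^\top]\hat z$ says that $s(X_j)=y_j$ for all $j\le N$. It also gives

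$$F=\langle\hat c,Y\rangle-\hat\Psi=m\,\mathbb E_{\hat\nu}|u|^2-\hat\Psi=m\,\mathrm{KL}(\hat\mu\|\mu_0).\tag{4}$$

Every interpolating $\mu$ satisfies $\mathrm{KL}(\mu\|\mu_0)=\mathrm{KL}(\mu\|\hat\mu)+F/m$. Thus $\hat\mu$ is the unique minimizer used in Section 4. It does not depend on the order of the points, and deleting a point cannot increase $F$.

**Lemma B.1.**

(a) *For all $z$, $\ F-\langle z,\tilde Y\rangle+\Psi(z)\ge\frac12e^{-F/m}|z-\hat z|^2$.*

(b) *We have $|\hat z|^2/2\le\hat\Psi\le F$ and $\sup_x|s(x)|^2\le m\,\mathbb E_{\hat\nu}|u|^2\le2F$.*

(c) *The measure $\eta=(1+|u|^2)\hat\nu-e^{-\hat\Psi/m}\nu_0$ is nonnegative and has mass at most $3F/m$. In particular $(1+|u|^2)\hat\nu\le\nu_0+\eta$.*

*Proof.* Jensen's inequality under $\hat\nu$ gives $\Psi(z)-\hat\Psi\ge\frac12\mathbb E_{\hat\nu}(|z^\top\varphi|^2-|\hat z^\top\varphi|^2)$. With the optimality condition, this yields

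$$F-\langle z,\tilde Y\rangle+\Psi(z)\ge\tfrac12\mathbb E_{\hat\nu}|(z-\hat z)^\top\varphi|^2 .$$

Taking $z=0$ gives $m\mathbb E_{\hat\nu}|u|^2\le2F$, and then $\hat\Psi\le F$ by (4). Since $s(x)=\sqrt m\,\mathbb E_{\hat\nu}[u\,\sigma(x;\theta)]$, part (b) follows. Parts (a) and (c) now follow from $\hat\nu\ge e^{-\hat\Psi/m}\nu_0$. ∎

### B.2 Two Estimates on the Features

**Lemma B.2.** *Let $\psi_1,\dots,\psi_{2n}$ be exchangeable vectors of norm at most one in a Hilbert space. Set $T=\sum_{j\le n}\psi_j\psi_j^\top$ and $T'=\sum_{j>n}\psi_j\psi_j^\top$. The least $\Lambda\ge0$ with $T'\preceq3T+\Lambda I$ satisfies $\mathbb E\Lambda\le C\log(2n)$.*

*Proof.* Work in the span of the vectors. For $\tau>0$ let $M=(T+T'+\tau I)^{-1/2}$ and $P_j=M\psi_j\psi_j^\top M$. Then $P_j^2\preceq P_j/\tau$ and $\sum_jP_j\preceq I$.

Swapping each pair $(j,n+j)$ independently at random preserves the law of the sequence and leaves $M$ unchanged. It turns $M(T'-T)M$ into $\sum_{j\le n}\varepsilon_j(P_{n+j}-P_j)$, and $\sum_j(P_{n+j}-P_j)^2\preceq(2/\tau)I$.

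By (Tr), outside an event of probability $2ne^{-\tau/16}$ we have $T'-T\preceq\frac12(T+T'+\tau I)$, which means $\Lambda\le\tau$. Integrating this tail proves the lemma. ∎

From now on, $\Lambda$ denotes this constant for the vectors $\sigma(X_j;\cdot)\in L^2(\nu_0)$. We write $\hat\Lambda$ for the constant of the teacher's feature vectors

$$\psi_j=d_w^{-1/2}(\sigma(X_j;\theta_i))_{i\le d_w}.$$

Since $\mathbf X$ is independent of $W$, also $\mathbb E[\hat\Lambda\mid\boldsymbol\theta]\le C\log(2n)$.

For $N\le2n$ inputs, let $A$ be the $N\times d_w$ matrix with columns $\varphi(\theta_i)/\sqrt{d_w}$, so that $\tilde Y=A\mathbf a$. Let $\tilde K=AA^\top$ and $\Gamma=\operatorname{tr}(I-\tilde K)_+$.

**Lemma B.3.** $\mathbb E[\Gamma\mid\mathbf X]\le Cn\sqrt{n/m}$.

*Proof.* Fix $\mathbf X$ and put $\kappa=N/\lambda$. Under $P_0$,
$$\mathbb E|\tilde K-I|^2\le\mathbb E_{\nu_0}|\varphi|^4/d_w\le N\kappa/d_w,$$
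so $\mathbb E_{P_0}\Gamma\le N\sqrt{\kappa/d_w}$. Since $\Gamma=\max_{0\preceq B\preceq I}\operatorname{tr}B(I-\tilde K)$, changing one $\theta_i$ changes $\Gamma$ by at most $\kappa/d_w$. By (M) and (DV),
$$\mathbb E_{P_W}\Gamma\le\mathbb E_{P_0}\Gamma+\kappa\sqrt{R/(2d_w)}.$$
Finally use $R\le Cn$ and $d_w\ge m$. ∎

### B.3 The Cost of Fitting a Trained Teacher

Let $G\in\mathbb R^{N\times k}$ have independent standard Gaussian entries.

**Lemma B.4.** *For $N\in\{n,n+1\}$, conditionally on $\mathbf X$,*

$$\mathbb E\Psi(G)\le\frac{Nk}2+Cn\delta,\qquad\mathbb EF\le\frac{Nk}2+Cn\sqrt\delta,\qquad\mathbb E[F\,\mathbf 1_{F>m}]\le C\delta .$$

*Proof.* For $t\in(0,1]$ put $q=t|\varphi|^2/m\le Cn/m\le1/2$. Jensen's inequality and a Gaussian integral give

$$\mathbb E_G\Psi(tz+\sqrt tG)\le m\log\mathbb E_{\nu_0}\Big[(1-q)^{-k/2}e^{t^2|z^\top\varphi|^2/m}\Big].$$

We have $\mathbb E_{\nu_0}q=tN/m$, and $(1-q)^{-p}\le1+pq(1+Cq)$ for $0<p\le k$. Taking $z=0$ and $t=1$ proves the first claim. For $t\le1/4$, Hölder's inequality with weights $2t^2$ and $1-2t^2$ gives

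$$\mathbb E_G\Psi(tz+\sqrt tG)\le2t^2\Psi(z)+b_t,\qquad b_t:=\frac{tNk}2\Big(1+\frac{Cn}m\Big).\tag{5}$$

Since $m\le d_w$, Jensen's inequality shows that

$$\log\mathbb E_{P_0}e^{\langle z,\tilde Y\rangle}=d_w\log\mathbb E_{\nu_0}e^{|z^\top\varphi|^2/2d_w}\le\Psi(z).$$

Hence the mixture $U=\mathbb E_G\exp(\langle\sqrt tG,\tilde Y\rangle-\Psi(\sqrt tG))$ has $\mathbb E_{P_0}U\le1$. For fixed $\tilde Y$, apply (DV) to the law of $G$ shifted by $\sqrt t\,\hat z$. By (5) and Lemma B.1(b),

$$\log U\ge t\langle\hat z,\tilde Y\rangle-2t^2\hat\Psi-b_t-\tfrac t2|\hat z|^2\ge t(1-2t)F-b_t .$$

Therefore

$$\mathbb E_{P_0}e^{t(1-2t)F}\le e^{b_t}.\tag{6}$$

By (DV), $t(1-2t)\mathbb E_{P_W}F\le R+b_t$. Taking $t=\sqrt\delta$ proves the second claim.

For the third, use (6) at $t=1/4$ and Cauchy–Schwarz to get $\mathbb E_{P_W}e^{F/16}\le e^{(R+b_{1/4})/2}\le e^{Cn}$. On $\{F>m\}$ we have $F\le32e^{F/16-m/32}$. So for small $\delta_0$,
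$$\mathbb E[F\mathbf 1_{F>m}]\le32e^{Cn-m/32}\le32e^{-m/64}\le C\delta .\qquad∎$$

**Lemma B.5.** *Let $N=n+1$. On an extension of the probability space there is $c^0\in\mathbb R^{N\times k}$ with*

$$\mathbb E\big[|\hat c-c^0|^2\,\mathbf 1_{F\le m}\big]\le Cn\sqrt\delta .$$

*Given $(\boldsymbol\theta,\mathbf X)$, its $j$th row is a centered Gaussian with covariance at most $(K^{-1})_{jj}I_k$.*

*Proof.* Apply (T) given $\boldsymbol\theta$. This yields a standard Gaussian $\mathbf a^0$, independent of $(\boldsymbol\theta,\mathbf X)$, with $\mathbb E|\mathbf a-\mathbf a^0|^2\le2R$. Set

$$z^0=\max(\tilde K,I)^{-1}A\mathbf a^0 .$$

Given $(\boldsymbol\theta,\mathbf X)$, the columns of $z^0$ are independent centered Gaussians with a common covariance at most $I$. Convexity of $\Psi$ then gives $\mathbb E\Psi(z^0)\le\mathbb E\Psi(G)$.

The matrix $B=A^\top\max(\tilde K,I)^{-1}A$ has the same nonzero eigenvalues as $\min(\tilde K,I)$. So $\operatorname{tr}B=N-\Gamma$ and $\operatorname{tr}B^2\le N$. By Cauchy–Schwarz and Lemma B.3,

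$$\mathbb E\langle z^0,\tilde Y\rangle=\mathbb E\langle B\mathbf a^0,\mathbf a\rangle\ge k(N-\mathbb E\Gamma)-\sqrt{2NkR}\ge Nk-Cn\sqrt\delta .$$

With Lemma B.4, this gives $\mathbb E[F-\langle z^0,\tilde Y\rangle+\Psi(z^0)]\le Cn\sqrt\delta$. Now apply Lemma B.1(a) and take $c^0=H^{-\top}z^0$. Both claims follow, since $H^{-\top}H^{-1}=K^{-1}\preceq I/\lambda$. ∎

### B.4 An Upper Bound on the Misfit

**Lemma B.6.** *The interpolant $s$ of the $n$ training points satisfies*
$$\|f_W^*(X)-s(X)\|_2\le\sqrt{k\bar v}+C\delta^{1/4}.$$

*Proof.* Let $\hat\mu,\hat c,F,\eta$ refer to all $N=n+1$ points. Let $\mu_j,s_j,\eta_j$ refer to these points with the $j$th deleted. Put

$$\rho_j=y_j-s_j(X_j),\qquad v_j=1/(K^{-1})_{jj},\qquad r_j(\theta)=v_j\,(K^{-1}\Phi(\theta))_j .$$

The function $r_j$ is the residual of $\sigma(X_j;\cdot)$ after regression in $L^2(\nu_0)$ on the other $n$ features. Moreover $\mathbb E_{\nu_0}r_j^2=v_j\in[\lambda,1]$. By exchangeability, $\|\rho_j\|_2=\|f_W^*(X)-s(X)\|_2$ and $\mathbb Ev_j=\bar v$ for every $j$.

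*Step 1: a leave-one-out inequality.* The measures $\hat\mu$ and $\mu_j$ give the same output at every $X_i$ with $i\ne j$. Their exponential forms therefore imply

$$\int\log\frac{d\hat\mu}{d\mu_j}\,d(\hat\mu-\mu_j)=\frac{\langle\hat c_j,\rho_j\rangle}m .$$

For the same reason, $\rho_j=\sqrt m\int a\,r\,d(\hat\mu-\mu_j)$ both for $r=r_j$ and for $r=\sigma(X_j;\cdot)$.

Positive numbers satisfy $(p-q)^2\le\frac{p+q}2(p-q)\log\frac pq$. Apply this to the two densities and use Cauchy–Schwarz. If $\rho_j\ne0$ and $\omega=\rho_j/|\rho_j|$, we obtain

$$|\rho_j|^2\le\langle\hat c_j,\rho_j\rangle\cdot\frac12\int\langle\omega,a\rangle^2r^2\,d(\hat\mu+\mu_j).$$

Under $\hat\mu$ we have $\mathbb E[\langle\omega,a\rangle^2\mid\theta]\le1+|u|^2$, and likewise under $\mu_j$. Lemma B.1(c), with the two choices of $r$, gives

$$|\rho_j|\le|\hat c_j|\min\Big\{v_j+e_j,\ 1+\frac{3F}m\Big\},\qquad e_j:=\frac12\int r_j^2\,d(\eta+\eta_j).\tag{7}$$

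*Step 2: $\mathbb Ee_j\le C\delta$.* For every $\theta$ we have $\sum_jr_j^2\le|K^{-1}\Phi|^2\le N/\lambda^2$. The measure $\eta$ is symmetric in the points, so
$$\mathbb E\int r_j^2\,d\eta\le\frac{3\,\mathbb EF}{m\lambda^2}\le C\delta .$$

For the term with $\eta_j$, take $j=n+1$. Then $\eta_j$ depends only on the first $n$ labeled points. Let $K_n,\Phi_n$ refer to these points, and define

$$h_\theta=\sum_{i\le n}(K_n^{-1}\Phi_n(\theta))_i\,\sigma(X_i;\cdot)\in L^2(\nu_0).$$

Its squared norm is at most $n/\lambda$, and $\langle h_\theta,\sigma(X_i;\cdot)\rangle=\sigma(X_i;\theta)$ for $i\le n$. For $l>n$, the residual of $\sigma(X_l;\cdot)$ on the first $n$ features is
$$r^{(l)}(\theta)=\sigma(X_l;\theta)-\langle h_\theta,\sigma(X_l;\cdot)\rangle .$$
By the definition of $\Lambda$, for every $\theta$,

$$\frac1n\sum_{l>n}r^{(l)}(\theta)^2\le2+2(3+\Lambda/\lambda).$$

By exchangeability, $r_{n+1}^2=(r^{(n+1)})^2$ may be replaced by this average inside the expectation. Since $\mathbb E[F\mid\mathbf X]\le Cn$,
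$$\mathbb E\int r_j^2\,d\eta_j\le C\,\mathbb E[(1+\Lambda)F]/m\le C\delta .$$

*Step 3: conclusion.* On $\{F\le m\}$, (7) gives

$$|\rho_j|\le v_j|c_j^0|+\min(e_j,4)\,|c_j^0|+4|\hat c_j-c_j^0| .$$

We bound the mean square of each term on this event, averaged over $j$.

- The first is at most $k\bar v$, by the covariance bound in Lemma B.5.
- The second is at most $C(\mathbb Ee_j)^{1/2}(\mathbb E|c_j^0|^4)^{1/2}\le C\sqrt\delta$.
- The third is at most $C\sqrt\delta$, by Lemma B.5.

On $\{F>m\}$, Lemma B.1(b) gives $|\rho_j|^2\le8F$, which contributes at most $C\delta$ by Lemma B.4. Minkowski's inequality completes the proof. ∎

### B.5 Proof of Proposition 4.1

Fix $S'$, take $N=n$, and let $\hat Q=\hat\mu^{\otimes d_s}$. As a function of the student's logit $y'$, each training loss is $D_{\phi^*}(y',y_j)$ or $D_{\phi^*}(y_j,y')$. Both are at most $\frac L2|y'-y_j|^2$. Both are continuous, positive for $y'\ne y_j$, and nondecreasing along rays from $y_j$. So both are bounded away from zero outside any ball around $y_j$.

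The law (1) minimizes $\mathrm{KL}(\cdot\|\mu_0^{\otimes d_s})+\beta d_s\mathbb E\widehat L$. Comparing it with $\hat Q$ gives

$$\frac{\mathrm{KL}(Q\|\mu_0^{\otimes d_s})}{d_s}+\beta\,\mathbb E_Q\widehat L\le\frac Fm+\iota,\qquad\iota:=\frac{Ln(mk+2F)\beta}{2d_s}\to0 .\tag{8}$$

Next, $|f_{w'}^*(x)|^2\le\frac m{d_s}\sum_i|a_i'|^2$ and $\mathbb E_{\mu_0}e^{|a|^2/4}=2^{k/2}$. So (DV) and (8) give

$$\sup_x\mathbb E_Q|f_{W'}^*(x)|^2\le4F+4m\iota+2mk .\tag{9}$$

By (8), $\mathbb E_Q\widehat L\to0$, so $f_{W'}^*(X_j)\to y_j$ in probability. By (9), the means converge too. The exponential form of $\hat\mu$, together with (4) and (8), now yields

$$\frac{\mathrm{KL}(Q\|\hat Q)}{d_s}\le\iota+\frac1m\sum_{j\le n}\big\langle\hat c_j,\ y_j-\mathbb E_Qf_{W'}^*(X_j)\big\rangle\to0 .$$

Since $u$ is bounded, $a\sigma(x;\theta)$ is sub-Gaussian under $\hat\mu$. Hence some $b>0$, independent of $d_s$, satisfies $\mathbb E_{\hat Q}\exp(bd_s|f_{W'}^*(x)-s(x)|^2)\le2$. By (DV), $\mathbb E_Q|f_{W'}^*(x)-s(x)|^2\to0$ for every $x$.

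Finally, (9), Lemma B.1(b) and $\mathbb EF<\infty$ justify dominated convergence over $(S',X)$. ∎

### B.6 Proof of Theorem 4.2

*Step 1: the unseen output weights are nearly Gaussian.* Recall that $y_j=\mathbf a^\top\psi_j$. Let $\Pi$ project $\mathbb R^{d_w}$ onto the span of $\psi_1,\dots,\psi_n$. The variable $\mathcal H=(\boldsymbol\theta,\mathbf X,\Pi\mathbf a)$ determines $S'$.

Apply (T) given $\mathcal H$, and use the chain rule for KL. We obtain $(I-\Pi)\mathbf a=\xi+\Delta$, where:

- given $\mathcal H$, the columns of $\xi$ are independent standard Gaussians on the range of $I-\Pi$;
- $\Pi\Delta=0$ and $\mathbb E[|\Delta|^2\mid\boldsymbol\theta,\mathbf X]\le2R(\boldsymbol\theta)$.

For $l>n$ put $b_l=\mathbf a^\top\Pi\psi_l$ and $\hat v_l=|(I-\Pi)\psi_l|^2$. Both are functions of $\mathcal H$, and

$$y_l=b_l+\sqrt{\hat v_l}\,Z_l+\Delta^\top\psi_l .\tag{10}$$

Here $Z_l=\xi^\top\psi_l/\sqrt{\hat v_l}$ is standard Gaussian and independent of $\mathcal H$. If $\hat v_l=0$, we take a fresh Gaussian instead.

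Let $J$ be uniform on $\{n+1,\dots,2n\}$, independent of everything else. Since $\Pi\Delta=0$, we have $\sum_{l>n}|\Delta^\top\psi_l|^2\le\hat\Lambda|\Delta|^2$. Therefore

$$\mathbb E|\Delta^\top\psi_J|^2\le\frac2n\,\mathbb E\big[R(\boldsymbol\theta)\,\mathbb E[\hat\Lambda\mid\boldsymbol\theta]\big]\le C\delta .\tag{11}$$

*Step 2: $\hat v$ is not much smaller than $v$.* Take $N=2n$, and split matrices into blocks of size $n$. For $M\succeq0$, define its Schur complement by
$$x^\top\mathrm{Sch}(M)x=\min_\alpha\,(\alpha,x)^\top M(\alpha,x).$$
Let $\Sigma=\mathrm{Sch}(\tilde K)$. The Gram matrix of the $\psi_j$ is $H\tilde KH^\top$, and $H$ is lower triangular. Hence the $v(X_l)$ are the diagonal entries of $H_{22}H_{22}^\top$, and the $\hat v_l$ are those of $H_{22}\Sigma H_{22}^\top$.

The matrix $H_{22}H_{22}^\top$ is the Gram matrix of the vectors $\sigma(X_l;\cdot)$, $l>n$, after projecting out the first $n$ features. So its operator norm is at most $\Lambda$.

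The minimizing $\alpha$ can be chosen linear in $x$, and $|(\alpha,x)|\ge|x|$. By the Courant–Fischer theorem, the $i$th smallest eigenvalue of $\tilde K$ is then at most that of $\Sigma$. Thus $\operatorname{tr}(I-\Sigma)_+\le\Gamma$, and

$$\sum_{l>n}(v(X_l)-\hat v_l)_+\le\operatorname{tr}\big(H_{22}(I-\Sigma)_+H_{22}^\top\big)\le\Lambda\Gamma .$$

By Lemmas B.2 and B.3,

$$\mathbb E(v(X_J)-\hat v_J)_+\le C\log(2n)\sqrt{n/m}\le C\sqrt\delta .\tag{12}$$

*Step 3: the two bounds meet.* The variable $(W,X_1,\dots,X_n,X_J)$ has the law of $(W,X_1,\dots,X_n,X)$. We may therefore take $X=X_J$ and $Z=Z_J$. This $Z$ is independent of $(\mathcal H,J)$, and hence of $(S',X)$. By (10), (11) and Lemma B.6,

$$\mathbb E|b_J-s(X)|^2+k\,\mathbb E\hat v_J=\|y_J-s(X)-\Delta^\top\psi_J\|_2^2\le k\bar v+C\delta^{1/4}.$$

Now use (12) and the identity $|x|=x+2(-x)_+$. This gives

$$\mathbb E|b_J-s(X)|^2+k\,\mathbb E|\hat v_J-v(X)|\le C\delta^{1/4}.$$

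Since $(\sqrt{\hat v}-\sqrt v)^2\le|\hat v-v|$, substituting in (10) yields

$$\mathbb E\big|f_W^*(X)-s(X)-\sqrt{v(X)}\,Z\big|^2\le C\delta^{1/4}.$$

Draw $W'$ from (1) with fresh randomness, so that $Z$ is independent of $(S',X,W')$. Proposition 4.1 gives (2). The term $\sqrt{v(X)}Z$ has mean zero given $(S',X,W')$, and therefore also given $(W',X)$. Conditional Jensen gives both forms of (3). ∎

### B.7 Proof of Proposition 4.3

Let the inputs be a uniformly random ordering of $\{1,\dots,2n\}$. Let $\nu_0$ be uniform on $\{\pm1\}^{2n}$ and $\sigma(x;\theta)=\theta_x$, so that $K=I$.

For $b\in\{\pm1\}^{2n}$, consider the teacher with independent units, $\theta\sim\nu_0$ and $a\mid\theta\sim\mathcal N(\langle b,\theta\rangle/\sqrt{d_w},1)$. Then $\mathbb Ef_W^*(x)=b_x$. Comparing the Rademacher sum with a Gaussian gives

$$R=d_w\log\mathbb E_{\nu_0}e^{\langle b,\theta\rangle^2/d_w}\le-\frac{d_w}2\log\Big(1-\frac{4n}{d_w}\Big)\le4n .$$

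We may assume that the student's logit is square integrable for every $b$, since otherwise the claim is immediate. Fix the inputs. Flipping $b_X$, together with coordinate $X$ of every $\theta_i$, leaves the output weights and the training labels unchanged. So the law of $W'$ does not depend on $b_X$.

Consequently, the average over $b$ of $\mathbb E[b_X(f_W^*(X)-f_{W'}^*(X))]$ equals $1$, and some $b$ attains at least $1$. For that $b$, condition on $(W',X)$ and apply Cauchy–Schwarz. ∎

## C Omitted Proofs in Sections 5 and 6

### C.1 Proof of Corollary 5.1

Write $y=f_W^*(X)$, $y'=f_{W'}^*(X)$, $h=\sqrt{v(X)}Z$ and $\xi=y-y'-h$. In the wide limit, $\|\xi\|_2\le C\delta^{1/8}$ and $\|y-y'\|_2\le C$. Hence $\|g(X)-f_{W'}(X)\|_2\le\zeta+CL$. Together with (3), this bounds $\epsilon_1$.

From the definitions and the independence of $Z$,

$$\mathrm{Gain}-\mathrm{Misfit}=\mathbb E\langle f_{W'}(X)-g(X),\,y-y'\rangle=\mathbb E\langle f_{W'}(X)-g(X),\,\xi\rangle .$$

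In the limit its absolute value is at most $C(L+\zeta)\delta^{1/8}$.

Next, $\mathrm{Misfit}=\mathbb ED_{\phi^*}(y'+h+\xi,y')$. Deleting $\xi$ changes the integrand by at most $L|\xi|(|h|+|\xi|)$. The map
$$b\mapsto D_{\phi^*}(b+h,b)=\int_0^1\langle\nabla\phi^*(b+th)-\nabla\phi^*(b),h\rangle\,dt$$
is $2L|h|$-Lipschitz, so Proposition 4.1 lets us replace $y'$ by $s(X)$. Finally $\mathbb ED_{\phi^*}(s(X)+h,s(X))=\mathcal G$, because $Z$ is centered and independent of $(S',X)$. This proves the bound.

If $\|y\|_2\le M$, then $|s(X)|\le2(M+C)$ with probability at least $1/2$. The function $(b,v)\mapsto\mathbb ED_{\phi^*}(b+\sqrt vZ,b)$ is continuous and positive on the compact set $\{|b|\le2(M+C),\ \lambda\le v\le1\}$. This gives the lower bound on $\mathcal G$. The formula for squared loss is immediate. ∎

### C.2 Proof of Corollary 6.1

The Gram matrix of distinct nonzero inputs is $I/2$, so $\lambda=v(X)=1/2$.

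To bound the budget, define a product law $P'$ on teachers. Its first $d^2$ units have $\theta$ uniform within $\ell_\infty$-distance $d^{-2}$ of $p$, and independently $a\sim\mathcal N(\sqrt{d_w}/d^2,1)$. The other units follow $\mu_0$. Then

$$\mathrm{KL}(P'\|P_0)=2d^3\log d+d^3/2 .$$

The first $d^2$ units satisfy $|\sigma(x;\theta)-\chi_p(x)|\le\pi/d$, so
$$\mathbb E_{P'}\mathcal L\le\pi^2/d^2+d^2/d_w+1/2 .$$
Let $\mathcal Z=\mathbb E_{P_0}e^{-d^{7/2}\mathcal L}$. By (DV), $\log(1/\mathcal Z)\le d^{7/2}(1/2+o(1))$.

Since $dP_W/dP_0\le1/\mathcal Z$, we get $R=O(d^{7/2})$, and so $\delta\to0$. The equality case of (DV) also gives $\mathbb E\mathcal L(W)\le d^{-7/2}\log(1/\mathcal Z)\le1/2+o(1)$.

*Part 1.* By (2) and the independence of $Z$,

$$\sqrt{\mathbb E\mathcal L(W)}=\Big(\|f_{W'}^*(X)-\chi_p(X)\|_2^2+\tfrac12\Big)^{1/2}+o(1).$$

Both limits follow.

*Part 2.* View all functions on $\{0,1\}^d$ with the uniform measure. Enlarge the student's space by the indicators of $0,X_1,\dots,X_n$, and call the result $V$. Given the training inputs, $X$ is uniform on the remaining points. So the student's error is at least $\operatorname{dist}(\chi_p,V)^2$.

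The $\chi_p$ form an orthonormal basis, and $V$ does not depend on $p$. The average of this squared distance over $p$ is therefore $1-\dim V/2^d=1-o(1)$.

*Part 3.* By Part 1, (2) and the symmetry of the sigmoid,

$$\mathbb E\big[\chi_p(X)\,(f_{W'}(X)-f_W(X))\big]\to\mathrm{sig}(1)-\mathbb E\,\mathrm{sig}(1+Z/\sqrt2).$$

The limit is positive, because $\mathrm{sig}(1+t)+\mathrm{sig}(1-t)<2\,\mathrm{sig}(1)$ for $t\ne0$. The left side is at most $\mathbb E|f_{W'}(X)-\mathbb E[f_W(X)\mid W',X]|$, which proves the claim. ∎
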